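\documentclass{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{hyperref}
\usepackage{times}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Doubly nonlinear equations for $p$-monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
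We study the equation $(Bu)'+Au\ni f$ in a separable Hilbert space when neither operator is a subdifferential. First we prove global existence, for square integrable $f$ and initial values in the range of $B$, when $B$ is compact, maximal monotone and $p$-monotone, and $A$ is Lipschitz and strongly monotone with ellipticity constant greater than $\sin(\pi/(p+1))$. We then show that this threshold is sharp, and that for a bounded, coercive, linear and $q$-monotone $A$ it leads to the sharp condition $(p-1)(q-1)>4$. Finally we show that, for nonlinear $A$, no pair of finite orders $p,q$ can replace the bound on the ellipticity constant.
\end{abstract}

\section{Introduction and definitions}\label{intro}

Let $X$ be a separable real Hilbert space with dual $X^*$. Both norms are written $|\cdot|$, and operators are identified with their graphs. Given $p\in\N$, an operator $T:X\tos X^*$ is \emph{$p$-monotone} if
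\[
\sum_{i=0}^p\inner{x_i-x_{i+1}}{x_i^*}\geq 0
\]
whenever $(x_0,x_0^*),\dots,(x_p,x_p^*)\in T$ and $x_{p+1}=x_0$. Order $1$ is ordinary monotonicity. A maximal monotone operator is $p$-monotone for all $p$ exactly when it is the subdifferential of a proper lower semicontinuous convex function, see~\cite{Brezis}. The class of $p$-monotone operators is stable under translations, sums, positive multiples, averages, pointwise limits, inversion, and the operation $T\mapsto L^*TL$ with $L$ linear and bounded. We put
\[
\theta_p=\frac{\pi}{p+1}.
\]

We call $B:X\tos X^*$ \emph{compact} if, for each $M>0$, the set
\[
R_M=\{w\in X^*\::\:|w|\leq M,\ w\in B(u)\text{ for some }u\text{ with }|u|\leq M\}
\]
is relatively compact. A map $A:X\to X^*$ is \emph{$\delta$-elliptic}, where $0<\delta\leq1$, if for some $\mu>0$ and all $u,v\in X$,
\begin{equation}\label{eq:ell}
2\inner{u-v}{Au-Av}\geq\delta\big(\mu|u-v|^2+\mu^{-1}|Au-Av|^2\big).
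\end{equation}
We refer to $\delta$ as an \emph{ellipticity constant}. Such a map is Lipschitz and strongly monotone. Conversely, an $L$-Lipschitz map which is strongly monotone with modulus $c$ is $(c/L)$-elliptic.

Given $f\in L^2(0,\tau;X^*)$ and $w_0\in\ran(B)$, we consider the \emph{doubly nonlinear} problem
\begin{equation}\label{eq:dn}
w'+Au=f,\qquad w\in B(u),\qquad w(0)=w_0.
\end{equation}
A \emph{solution} is a pair $u\in L^2(0,\tau;X)$, $w\in H^1(0,\tau;X^*)$ which satisfies the initial condition and, for almost every $t$, the other two relations.

The existence theory for~\eqref{eq:dn} goes back to Grange and Mignot~\cite{GM}, DiBenedetto and Showalter~\cite{DS}, and Alt and Luckhaus~\cite{AL}. The companion equation $A(u')+B(u)\ni f$ was treated by Colli and Visintin~\cite{CV}. In these works, and in later ones such as~\cite{MW,RRS,AS}, at least one of the two operators has a potential, and the chain rule for that potential gives the a priori estimate. We know of no general global existence theorem which dispenses with potentials, unless a compatibility condition between $A$ and $B$ is imposed or the problem reduces to an ordinary differential equation.

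Our starting point is a construction of Bueno and Cotrina~\cite[Section~4]{BC}. They attach to $T$ the operator $T_{p-}$ on $X^{p+1}$ with components $T(x_i)-T(x_{i-1})$, and prove that a linear $T$ is $p$-monotone if, and only if, $T_{p-}$ is monotone. Since $T_{p-}$ is a periodic finite difference version of $u\mapsto (Tu)'$, one may ask whether a finite order of monotonicity can take the place of a potential in~\eqref{eq:dn}. For $B$ compact, maximal monotone and $p$-monotone, we obtain the following answer.
\begin{enumerate}
\item Problem~\eqref{eq:dn} is solvable whenever $A$ is $\delta$-elliptic with $\delta>\sin\theta_p$ (Theorem~\ref{teo:main}). This fails for $\delta=\sin\theta_p$ (Example~\ref{ex:sharp}).
\item If $A$ is linear, bounded, coercive and $q$-monotone, then $(p-1)(q-1)>4$ is sufficient, and no other pair $(p,q)\in\N^2$ is (Corollary~\ref{cor:linear} and Example~\ref{ex:sharp}).
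\item If $A$ is only Lipschitz, strongly monotone and $q$-monotone, then no pair $(p,q)\in\N^2$ is sufficient, even for local existence with $f=0$ (Corollary~\ref{cor:non}).
\end{enumerate}
The operator $B$ may be multivalued and degenerate. We do not treat uniqueness, or operators $A$ with other growth rates.

From now on we identify $X^*$ with $X$ when convenient. We use the following facts from~\cite[Chapter~II]{Brezis}. If $T$ is maximal monotone and $\lambda>0$, then $J_\lambda=(I+\lambda T)^{-1}$ is everywhere defined and nonexpansive. The \emph{Yosida approximation}
\[
T_\lambda=(I-J_\lambda)/\lambda=(T^{-1}+\lambda I)^{-1}
\]
is Lipschitz, and $(J_\lambda x,T_\lambda x)\in T$. The set of pairs in $L^2(0,\tau;X)^2$ which lie in $T$ almost everywhere is sequentially closed for the strong$\times$weak topology. Note that $T_\lambda$ is $p$-monotone when $T$ is.

\section{The multipliers of a $p$-monotone operator}

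The following lemma is contained in Asplund's description of linear $p$-monotone operators~\cite{Asplund}, see also~\cite{BBBRW}. We include the short proof.

\begin{lemma}\label{lem:asplund}\quad
\begin{enumerate}
\item If $D:X\to X$ is linear and $p$-monotone, with $p\geq2$, then for all $a,b\in X$,
\[
|\inner{b}{Da}-\inner{a}{Db}|\leq\tan\theta_p\,\big(\inner{a}{Da}+\inner{b}{Db}\big).
\]
\item If $|\varphi|\leq\theta_p$, then multiplication by $e^{i\varphi}$ is $p$-monotone on $\CC=\R^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\theta=\theta_p$.
\begin{enumerate}
\item For $x_j=\cos(2j\theta)a+\sin(2j\theta)b$, the sum $\sum_{j=0}^p\inner{x_j-x_{j+1}}{Dx_j}$ equals
\[
\frac{p+1}{2}\Big[(1-\cos2\theta)\big(\inner{a}{Da}+\inner{b}{Db}\big)-\sin2\theta\,\big(\inner{b}{Da}-\inner{a}{Db}\big)\Big].
\]
This is nonnegative, and we may exchange $a$ and $b$.
\item Any cycle in $\CC$ can be written as $x_j=\sum_{l=0}^pc_le^{2ijl\theta}$. Then
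\[
\sum_{j=0}^p\inner{x_j-x_{j+1}}{e^{i\varphi}x_j}=2(p+1)\sum_{l=1}^p|c_l|^2\sin(l\theta)\sin(l\theta-\varphi)\geq0.\qedhere
\]
\end{enumerate}
\end{proof}

For nonlinear $T$ the operator $T_{p-}$ need not be monotone, even if $T$ is a subdifferential: take $T(x)=\max\{x,0\}$ on $\R$ and the points $(1,-3,0,\dots,0)$ and $(2,-1,0,\dots,0)$. We shall replace its monotonicity by a family of inequalities, one for each time scale.

Fix $p\geq2$ and $\theta=\theta_p$. Denote by $(\cdot,\cdot)$ and $\|\cdot\|$ the inner product and the norm of $L^2(\R;X)$. For $0<\eps<\infty$, let $K_\eps$ be the Fourier multiplier with symbol $m(\eps\xi)$, where $d/dt$ has symbol $i\xi$ and
\[
m(s)=\frac{\sinh s}{\sinh(s+i\theta)}.
\]
Let $K_\infty$ have symbol $e^{-i\theta\operatorname{sgn}\xi}$. As $m(-s)=\overline{m(s)}$, these operators act on the real space $L^2(\R;X)$.

\begin{proposition}\label{pro:K}
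Let $y\in L^2(\R;X)$. The following hold.
\begin{enumerate}
\item For $0<\eps\leq\infty$, $(y,K_\eps y)=\cos\theta\,\|K_\eps y\|^2$ and $\|K_\eps y\|\leq\|y\|=\|K_\infty y\|$.
\item $K_\eps y\to0$ as $\eps\to0$, and $K_\eps y\to K_\infty y$ as $\eps\to\infty$.
\item For $\eps<\infty$, $y=K_\eps^*K_\eps y+\psi_\eps*y$, where $\psi_\eps$ is a real Schwartz function independent of $y$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $m(0)=0$, $m(\pm\infty)=e^{\mp i\theta}$ and
\[
\operatorname{Re}m=\cos\theta\,|m|^2,\qquad 1-|m(s)|^2=\frac{\sin^2\theta}{\sinh^2s+\sin^2\theta}.
\]
All three items follow from Plancherel's theorem and dominated convergence.
\end{proof}

\begin{theorem}\label{teo:mult}
Let $T:X\to X$ be Lipschitz and $p$-monotone, with $p\geq 2$ and $T(0)=0$. Then, for all $w\in H^1(\R;X)$ and $0<\eps\leq\infty$,
\[
(Tw,K_\eps w')\geq0.
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{pro:K}, item~{\it 2}, we may take $\eps<\infty$. The left-hand side is continuous on $H^1(\R;X)$. So we may assume that $\widehat w$ is smooth with compact support and that $w$ takes values in a finite dimensional subspace. After compressing $T$ to this subspace and mollifying, we may also assume that $\dim X<\infty$ and that $T$ is smooth. The condition $T(0)=0$ will not be used again.

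Define $W(t,s)$ on the strip $\R\times[0,\eps]$ through its Fourier transform in $t$:
\[
\widehat W(\xi,s)=\frac{\sinh(\xi(\eps-s)+i\theta)}{\sinh(\xi\eps+i\theta)}\,\widehat w(\xi).
\]
Then $W$ is $X$-valued and harmonic, $W(\cdot,0)=w$, and $W$ and its derivatives decay rapidly in $t$. Put
\[
Y=\sin\theta\,W_t+\cos\theta\,W_s,\qquad Z=\cos\theta\,W_t-\sin\theta\,W_s.
\]
Since $W$ is harmonic, $Y_t=Z_s$. The addition formula for $\sinh$ gives
\[
\widehat Z(\xi,s)=\frac{\sinh(\xi(\eps-s))}{\sinh(\xi\eps+i\theta)}\,i\xi\,\widehat w(\xi),
\]
so that $Z(\cdot,\eps)=0$ and $Z(\cdot,0)=K_\eps w'$.

Let $V=T(W)$. Each derivative $DT(x)$ is $p$-monotone, being a limit of rescaled translates of $T$. Lemma~\ref{lem:asplund}, item~{\it 1}, with $a=W_t$ and $b=W_s$, yields
\begin{align*}
0&\leq\sin\theta\,\big(\inner{W_t}{V_t}+\inner{W_s}{V_s}\big)+\cos\theta\,\big(\inner{W_s}{V_t}-\inner{W_t}{V_s}\big)\\
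&=\inner{Y}{V_t}-\inner{Z}{V_s}=\partial_t\inner{Y}{V}-\partial_s\inner{Z}{V}.
\end{align*}
The integral of the last expression over the strip is $(Tw,K_\eps w')$.
\end{proof}

\begin{remark}
The operator $K_\infty$ is a combination of the identity and the Hilbert transform. Test functions of this form were used for linear parabolic equations by Kaplan~\cite{Kaplan}. Inequalities between a monotone nonlinearity and a convolution are also the basis of the multiplier method of Zames and Falb~\cite{ZF}, whose vector version is formulated for gradients~\cite{SK}. Below, $K_\infty$ gives the a priori bound. The operators $K_\eps$ with small $\eps$, which retain only high frequencies, rule out oscillations in the limit.
\end{remark}

\section{The existence theorem}

With parabolic systems in mind, we let $A$ depend also on $t$ and $w$.

\begin{theorem}\label{teo:main}
Let $B:X\tos X^*$ be compact, maximal monotone and $p$-monotone, with $p\geq2$. Let $0<\tau<\infty$ and let $A:[0,\tau]\times\ran(B)\times X\to X^*$ satisfy the following.
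\begin{enumerate}
\item $A(t,w,u)$ is measurable in $t$, and continuous in $w$ on each set $R_M$.
\item $|A(t,w,0)|\leq g(t)$ for some $g\in L^2(0,\tau)$.
\item The maps $A(t,w,\cdot)$ satisfy~\eqref{eq:ell} with common constants $\mu$ and
\[
\delta>\sin\frac{\pi}{p+1}.
\]
\end{enumerate}
Then, for all $f\in L^2(0,\tau;X^*)$ and $w_0\in\ran(B)$, the problem
\[
w'+A(t,w,u)=f,\qquad w\in B(u),\qquad w(0)=w_0
\]
has a solution on $[0,\tau]$.
\end{theorem}
\begin{proof}
By~\eqref{eq:ell}, $A$ is Lipschitz in $u$ with constant $L=2\mu/\delta$. Translating $B$, absorbing $f$ into $A$ and enlarging $g$, we may assume that $(0,0)\in B$, $w_0=0$ and $f=0$. Put $\theta=\theta_p$, $c=\delta\mu$ and $k=\sqrt{1-\delta^2}$, so that $k<\cos\theta$. After multiplication by $c$, \eqref{eq:ell} becomes a nearness condition of the kind used by Campanato~\cite{Camp}:
\begin{equation}\label{eq:near}
\big|c(u-v)-\big(A(t,w,u)-A(t,w,v)\big)\big|\leq k\,|A(t,w,u)-A(t,w,v)|.
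\end{equation}
We write $\|\cdot\|_\tau$ for the norm of $L^2(0,\tau)$ or $L^2(0,\tau;X)$.

\emph{Step 1: approximation.} Let $T=B^{-1}$ and $\lambda=\lambda_n=1/n$. The map $S_n=T_\lambda+\lambda I$ is Lipschitz, strongly monotone and $p$-monotone, and $S_n(0)=0$. We look for a continuous $w_n$, vanishing for $t\leq0$, such that
\[
w_n'(t)=\begin{cases}-A(t,r_n(t),u_n(t)),&0<t<\tau,\\ -c\,u_n(t),&t>\tau,\end{cases}
\]
where $u_n=S_nw_n$ and $r_n(t)=J_\lambda w_n(t-\lambda)$. On successive intervals of length $\lambda$, the function $r_n$ is already known, is continuous, and takes values in some $R_M$. The equation is then an ordinary differential equation with right-hand side measurable in $t$ and Lipschitz in $w_n$, so $w_n$ exists on $\R$. It decays exponentially for $t>\tau$, because $S_n$ is strongly monotone. Hence $w_n\in H^1(\R;X)$. As $\inner{x}{T_\lambda x}\geq0$, we also have
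\begin{equation}\label{eq:yos}
|T_\lambda w_n|\leq|u_n|,\qquad |w_n-J_\lambda w_n|\leq\lambda|u_n|.
\end{equation}

\emph{Step 2: the a priori bound.} The function $e_n=w_n'+cu_n$ vanishes outside $(0,\tau)$. By~\eqref{eq:near} with $v=0$, $|e_n|\leq k|w_n'|+2g$ on $(0,\tau)$. Theorem~\ref{teo:mult} and Proposition~\ref{pro:K} give
\[
0\leq(cu_n,K_\infty w_n')=(e_n,K_\infty w_n')-\cos\theta\,\|w_n'\|^2.
\]
Therefore $(\cos\theta-k)\|w_n'\|\leq2\|g\|_\tau$, and $\|w_n'\|,\|u_n\|\leq C$ with $C$ independent of $n$. Along a subsequence, $u_n\rightharpoonup u$ and $w_n'\rightharpoonup w'$ in $L^2(\R;X)$, where $w(0)=0$. In particular, $w_n(t)\rightharpoonup w(t)$ for all $t$.

\emph{Step 3: the inclusion.} Fix $t\in\R$ and $\eta>0$. There are $t_n\in(t,t+\eta)$ with $|u_n(t_n)|\leq C/\sqrt\eta$. By~\eqref{eq:yos}, the points $J_\lambda w_n(t_n)$ lie in a single set $R_M$, and their distance to $w_n(t)$ is at most $C\sqrt\eta+\lambda_nC/\sqrt\eta$. Since $\eta$ is arbitrary, the sequence $(w_n(t))$ is totally bounded. So $w_n(t)\to w(t)$ strongly, and by equicontinuity the convergence is locally uniform on $\R$. It follows that $J_\lambda w_n\to w$ and $T_\lambda w_n\rightharpoonup u$ in $L^2(0,\tau;X)$. Hence $w(t)\in B(u(t))$ for almost every $t\in(0,\tau)$.

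\emph{Step 4: the dependence on $w$.} We claim that
\begin{equation}\label{eq:lower}
\|A(\cdot,r_n,u)-A(\cdot,w,u)\|_\tau\to0.
\end{equation}
Both functions are dominated by $g+L|u|$. Given $M$, let $\tilde r_n(t)=r_n(t)$ if $|u_n(t-\lambda_n)|\leq M$, and $\tilde r_n(t)=w(t)$ otherwise. For almost every $t$, \eqref{eq:yos} and Step~3 show that $\tilde r_n(t)\to w(t)$ within some set $R_{M'}$. By dominated convergence, \eqref{eq:lower} holds with $\tilde r_n$ in place of $r_n$. The set where $\tilde r_n\neq r_n$ has measure at most $C^2/M^2$, and the claim follows on letting $M\to\infty$.

\emph{Step 5: the equation.} It remains to show that $\zeta=w'+A(\cdot,w,u)$ vanishes on $(0,\tau)$. Put
\[
y_n=w_n'-w',\qquad d_n=y_n+c(u_n-u).
\]
Both sequences are weakly null in $L^2(\R;X)$, and $d_n$ vanishes outside $(0,\tau)$. We may assume that $\|y_n\|_\tau\to Y$ and $\|d_n\|\to D$. Applying~\eqref{eq:near} to $A(t,r_n,u_n)-A(t,r_n,u)$ and using~\eqref{eq:lower}, we get
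\[
\|d_n+\zeta\|_\tau\leq k\|y_n+\zeta\|_\tau+o(1).
\]
We square and pass to the limit, to obtain
\begin{equation}\label{eq:defect}
D^2+\delta^2\|\zeta\|_\tau^2\leq k^2Y^2.
\end{equation}

Fix $0<\eps<\infty$ and let $Y_\eps=\liminf\|K_\eps y_n\|$. By Step~3, $\int\phi\,y_n\,dt\to0$ strongly when $\phi$ is the indicator of a bounded interval. By density the same holds for every $\phi\in L^2(\R)$. Thus $\psi_\eps*y_n\to0$ pointwise and boundedly, and Proposition~\ref{pro:K}, item~{\it 3}, implies $Y\leq Y_\eps$.

On the other hand, by Theorem~\ref{teo:mult} and weak convergence,
\begin{align*}
0\leq(cu_n,K_\eps w_n')&=(cu,K_\eps w')+(d_n-y_n,K_\eps y_n)+o(1)\\
&\leq c\|u\|\|K_\eps w'\|+\|d_n\|\|K_\eps y_n\|-\cos\theta\,\|K_\eps y_n\|^2+o(1).
\end{align*}
We pass to the limit along a subsequence realizing $Y_\eps$. Since $D\leq kY\leq kY_\eps$, this gives
\[
(\cos\theta-k)Y^2\leq(\cos\theta-k)Y_\eps^2\leq c\|u\|\|K_\eps w'\|.
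\]
The right-hand side tends to $0$ with $\eps$. Hence $Y=0$, and $\zeta=0$ by~\eqref{eq:defect}.
\end{proof}

The next corollary concerns the equation studied in~\cite{CV} for subdifferentials $B$.

\begin{corollary}
Let $B:X\tos X^*$ be maximal monotone and $p$-monotone, with $B^{-1}$ compact, and let $A:X\to X^*$ be $\delta$-elliptic with $\delta>\sin\theta_p$. Then, for all $f\in L^2(0,\tau;X^*)$ and $u_0\in\dom(B)$, there is $u\in H^1(0,\tau;X)$ such that $u(0)=u_0$ and $A(u')+B(u)\ni f$ almost everywhere.
\end{corollary}
\begin{proof}
Being Lipschitz and strongly monotone, $A$ is bijective. The maps $\tilde A(t,z)=-A^{-1}(f(t)-z)$ satisfy~\eqref{eq:ell} on $X^*$ with constants $\delta$ and $1/\mu$. Now apply Theorem~\ref{teo:main} to the problem $u'+\tilde A(t,z)=0$, $u\in B^{-1}(z)$.
\end{proof}

\subsection{On linear operators $A$}

When $A$ is linear, the hypothesis on $\delta$ can be replaced by one which does not refer to the norm. The operator $B$ is still allowed to be nonlinear.

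\begin{corollary}\label{cor:linear}
Let $B$ be compact, maximal monotone and $p$-monotone. Let $A:X\to X^*$ be linear, bounded and $q$-monotone, with $\inner{u}{Au}\geq c|u|^2$ for some $c>0$. If $(p-1)(q-1)>4$, then~\eqref{eq:dn} has a solution for all $f\in L^2(0,\tau;X^*)$ and $w_0\in\ran(B)$.
\end{corollary}
\begin{proof}
Give $X$ the equivalent inner product defined by the symmetric part of $A$. This does not affect the hypotheses on $B$. Now $A=I+S$ with $S$ skew, and $S$ has norm at most $\tan\theta_q$ by Lemma~\ref{lem:asplund}. So $\inner{u}{Au}=|u|^2$ and $|Au|\leq|u|/\cos\theta_q$, and $A$ is $\cos\theta_q$-elliptic. Finally, $\cos\theta_q>\sin\theta_p$ is equivalent to $\theta_p+\theta_q<\pi/2$, that is, to $(p-1)(q-1)>4$.
\end{proof}

\begin{example}\label{ex:sharp}
Both thresholds are sharp. Let $p\geq1$, $\theta=\theta_p$ and $X=H_0^1((0,\pi);\CC)$, regarded as a real space with the norm $\|u_x\|_{L^2}$. Define
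\[
Bu=e^{i\theta}u,\qquad Au=-e^{i(\theta-\pi/2)}u_{xx},\qquad f=e^{i\theta}\sum_{j\geq1}j^{-1}e^{ij^2t}\sin jx.
\]
Then $B$ is compact and maximal monotone, and $A$ is $\sin\theta$-elliptic. By Lemma~\ref{lem:asplund}, $B$ is $p$-monotone, and $A$ is $q$-monotone whenever $(p-1)(q-1)\leq4$. A solution of~\eqref{eq:dn} with $w_0=0$ would have sine coefficients $u_j(t)=tj^{-1}e^{ij^2t}$. For no $t>0$ are these the coefficients of an element of $X$.
\end{example}

\subsection{On elliptic-parabolic systems}

In~\cite{AL}, the nonlinearity under the time derivative is the gradient of a convex function. For uniformly elliptic systems we can weaken this assumption.

Let $\Omega\subset\R^d$ be open and bounded, and let $X=H_0^1(\Omega;\R^N)$ with the norm $\|\nabla u\|_{L^2}$. Let $s\geq2$ be finite and such that $X$ embeds compactly in $L^s$, and let $s'$ be the conjugate exponent.

\begin{corollary}\label{cor:pde}
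Let $b:\R^N\tos\R^N$ be maximal monotone and $p$-monotone, with full domain and $|w|\leq C(1+|u|^{s-1})$ for $(u,w)\in b$. Let $a(x,t,w,\xi)$ be a Carath\'eodory function with values in $\R^{N\times d}$ such that:
\begin{enumerate}
\item $a$ satisfies~\eqref{eq:ell} in $\xi\in\R^{N\times d}$, with fixed constants $\mu$ and $\delta>\sin\theta_p$;
\item $|a(x,t,w,0)|\leq g(x,t)$ for some $g\in L^2(\Omega\times(0,\tau))$;
\item either $a$ does not depend on $w$, or $b$ is a continuous function.
\end{enumerate}
Let $f\in L^2(0,\tau;X^*)$, $u_0\in X$, and let $w_0$ be a measurable selection of $b(u_0)$. Then there are $u\in L^2(0,\tau;X)$ and $w\in H^1(0,\tau;X^*)$ such that
\[
\partial_tw-\dv a(x,t,w,\nabla u)=f,\qquad w\in b(u)\text{ a.e.},\qquad w(0)=w_0.
\]
\end{corollary}
\begin{proof}
Let $B(u)\subset L^{s'}\subset X^*$ be the set of measurable selections of $b(u)$. Then $B$ is $p$-monotone. It maps bounded sets to bounded subsets of $L^{s'}$, so it is compact. Its values are nonempty and convex, and its graph is closed because $b$ is maximal monotone.

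To see that $B$ is maximal monotone, let $(u,w)$ be monotonically related to $B$ and let $h\in X$. Any $w_n\in B(u+h/n)$ satisfies $\inner{h}{w_n-w}\geq0$, and a cluster point $\bar w\in B(u)$ satisfies $\inner{h}{\bar w-w}\geq0$. So $w$ cannot be strictly separated from $B(u)$, that is, $w\in B(u)$.

The operator $A(t,w,u)=-\dv a(\cdot,t,w,\nabla u)$ inherits~\eqref{eq:ell}, since $\dv:L^2\to X^*$ has norm at most $1$. Only its continuity on $R_M$ remains to be checked, and for this we may assume that $b$ is continuous. Let $w_n\to w$ in $R_M$, with $w_n=b(z_n)$ and $(z_n)$ bounded in $X$. Every subsequence has a further subsequence along which $z_n$ converges almost everywhere, and then $w_n\to w$ almost everywhere. By dominated convergence, $A(t,w_n,u)\to A(t,w,u)$. Theorem~\ref{teo:main} now applies.
\end{proof}

\begin{example}
Consider the cross-diffusion system
\[
\partial_tb(u)=\dv\big(M(x,t,b(u))\nabla u\big),
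\]
where $b$ is continuous and as above, and $M$ is a symmetric Carath\'eodory matrix with eigenvalues in $[\lambda,\Lambda]\subset(0,\infty)$. Since $(M-\lambda)(\Lambda-M)\geq0$, we can take $\delta=2\sqrt{\lambda\Lambda}/(\lambda+\Lambda)$. Thus Corollary~\ref{cor:pde} gives global weak solutions when
\[
\frac{\Lambda}{\lambda}<\cot^2\frac{\pi}{2(p+1)}.
\]
For $p=2$ this reads $\Lambda/\lambda<3$. No entropy functional is required, in contrast with the method of~\cite{Jungel}.
\end{example}

\section{On pairs of nonlinear $p$-monotone operators}

In view of Corollary~\ref{cor:linear}, one might expect~\eqref{eq:dn} to behave well whenever both operators are monotone of high enough order. Our goal is to disprove this.

Let $A,B$ be Lipschitz and strongly monotone on a Euclidean space, with $A(0)=0$, and let $(Bu)'+Au=0$. If $B=\nabla\psi$, then $\psi^*(Bu)$ has derivative $-\inner{u}{Au}$. If $A=\nabla\varphi$, then $\varphi(u)$ has derivative $-\inner{u'}{(Bu)'}$. In either case periodic solutions are constant. We shall build a nonconstant one with both operators $p$-monotone.

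Fix $p\geq2$, and put $n=p+1$ and $\theta=\theta_p$. For a cycle $x=(x_0,\dots,x_p)$ write $[x]^2=\sum|x_i-x_{i+1}|^2$. Then
\begin{equation}\label{eq:cyc}
\sum_{i=0}^p\inner{x_i-x_{i+1}}{x_i}=\frac{[x]^2}{2},\qquad\Big|\sum_{i=0}^p\inner{x_i-x_{i+1}}{y_i}\Big|\leq n[x][y],
\end{equation}
where the inequality follows on replacing $y_i$ by $y_i-y_0$. We begin with a planar operator.

\begin{lemma}\label{lem:planar}
Let $\kappa=3n^2$ and $T_0(\rho,\omega)=(\kappa\rho,-\rho^2/\omega)$, for $\rho\in\R$ and $\omega>0$.
\begin{enumerate}
\item $T_0$ is $p$-monotone.
\item Let $R,\lambda>0$ and $C=\{(\rho,\omega)\::\:|\rho|\leq R\omega\}$. There is a Lipschitz, positively homogeneous and $p$-monotone map $T:\R^2\to\R^2$ which equals $T_0+\lambda I$ on $C\setminus\{0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}\quad
\begin{enumerate}
\item Given a cycle $(\rho_i,\omega_i)$, put $s_i=\log(\omega_{i+1}/\omega_i)$, so that $\sum s_i=0$. We must show that
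\[
\frac\kappa2[\rho]^2+\sum_{i=0}^p\rho_i^2(e^{s_i}-1)\geq0.
\]
Let $a=\min|\rho_i|$ and $d=\max|\rho_i|-a$. Since $4d^2\leq n[\rho]^2$, the first term is at least $6nd^2$. If $a\leq d$, the second is at least $-4nd^2$. If $a>d$, write $\rho_i^2=a^2(1+y_i)$ with $0\leq y_i\leq3d/a$. Then
\[
\rho_i^2(e^{s_i}-1)\geq a^2\big(s_i+\log(1+y_i)-y_i\big)\geq a^2s_i-\tfrac92d^2,
\]
and the second term is at least $-\frac92nd^2$.
\item With $T_0(0)=0$, the map $T_0$ is Lipschitz on $C$, say with constant $\ell$, and it is $p$-monotone there by continuity. Let $\Pi$ be the projection onto $C$ and define
\[
T=T_0\circ\Pi+\lambda I+\frac{(n\ell)^2}{\lambda}(I-\Pi).
\]
This map is Lipschitz and positively homogeneous. Given a cycle $x_i$, put $v_i=x_i-\Pi x_i$. Then $\inner{\Pi x_i-\Pi x_{i+1}}{v_i}\geq0$, so item~{\it 1} and~\eqref{eq:cyc} give
\[
\sum_{i=0}^p\inner{x_i-x_{i+1}}{Tx_i}\geq-n\ell[x][v]+\frac\lambda2[x]^2+\frac{(n\ell)^2}{2\lambda}[v]^2\geq0.\qedhere
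\]
\end{enumerate}
\end{proof}

We now reduce the problem to one about scalar functions. Let $E=\R\times\CC^N$ with its real inner product, and put
\[
U_tx=(x_0,e^{it}x_1,\dots,e^{iNt}x_N),\qquad \mathbf e(t)=(1,e^{it},\dots,e^{iNt}).
\]
Call $T:E\to E$ \emph{admissible} if it is Lipschitz, positively homogeneous, $p$-monotone and commutes with every $U_t$. Call it \emph{strongly admissible} if $T-\lambda I$ is admissible for some $\lambda>0$. The \emph{profile} of $T$ is
\[
P_T(h)=\inner{\mathbf e(-h)}{T\mathbf e(0)}.
\]
The map sending $z$ to the function $h\mapsto\inner{\mathbf e(-h)}{z}$ is a linear bijection from $E$ onto the real trigonometric polynomials of degree at most $N$. For admissible $A$ and $B$ we have $\inner{\mathbf e(-h)}{B\mathbf e(t)}=P_B(h+t)$, and similarly for $A$. Therefore
\begin{equation}\label{eq:profile}
(B\mathbf e)'+A\mathbf e=0\quad\iff\quad P_B'+P_A=0.
\end{equation}

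A \emph{well} is a smooth $2\pi$-periodic function $g$ with $g(0)=0$ and $g(h)\geq c(1-\cos h)$ for some $c>0$. The wells form a $C^2$-open set among the smooth periodic functions with $g(0)=g'(0)=0$.

\begin{lemma}\label{lem:grad}
Let $c>0$ and let $g$ be a well which is a trigonometric polynomial of degree at most $N$. Then $c-g$ is the profile of a strongly admissible map.
\end{lemma}
\begin{proof}
For small $\lambda>0$, the function $c-g-\lambda P_I$ is again a positive constant minus a well. So it suffices to find an admissible map.

Choose $z\in E$ with $\inner{\mathbf e(-h)}{z}=c-g(h)$, and put $\bar x=\mathbf e(0)-\lambda z$. If $\lambda>0$ is small, then $\inner{\bar x}{z}>0$ and, for all $t$,
\[
\inner{\bar x}{z-U_tz}=g(t)-\frac\lambda2|z-U_tz|^2\geq0.
\]
Hence $z\in\partial\varphi(\bar x)$, where $\varphi$ is the convex function
\[
\varphi(x)=\frac{1}{2\inner{\bar x}{z}}\Big(\max_t\,\inner{x}{U_tz}\Big)_+^2.
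\]
This means that the Yosida approximation $(\partial\varphi)_\lambda$ sends $\mathbf e(0)$ to $z$. It is admissible, because $\varphi$ is positively homogeneous of degree $2$ and invariant under $U_t$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $r$ be a real trigonometric polynomial such that
\begin{equation}\label{eq:r}
r(0)=0,\qquad r'(0)>0,\qquad Q(h):=\int_0^hr>0\quad\text{for }0<h\leq2\pi.
\end{equation}
Then $r=g_1+g_2'$, where $g_1$ and $g_2$ are wells and trigonometric polynomials.
\end{lemma}
\begin{proof}
For any smooth periodic $g_1$ with integral $Q(2\pi)$ over a period, $g_2(h)=Q(h)-\int_0^hg_1$ is smooth and periodic, and $r=g_1+g_2'$.

As $Q'(2\pi)=0<Q''(2\pi)$, there are $c>0$ and $h_0\in(0,2\pi)$ such that $Q(h)\geq Q(2\pi)+c(2\pi-h)^2$ on $[h_0,2\pi]$. Start with $g_1\geq0$ supported in $(h_0,2\pi)$ modulo $2\pi$. Then $g_2=Q$ on $[0,h_0]$ and $g_2\geq c(2\pi-h)^2$ on $[h_0,2\pi]$, so $g_2$ is a well. Next replace $g_1$ by
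\[
(1-\lambda)g_1+\lambda\frac{Q(2\pi)}{2\pi}(1-\cos h).
\]
For small $\lambda>0$, both $g_1$ and $g_2$ are now wells. Finally, approximate $g_1$ in $C^2$ by a trigonometric polynomial with the same integral, and the same value and derivative at $0$.
\end{proof}

\begin{theorem}\label{teo:periodic}
For every $p\geq2$ there are a Euclidean space $E$ and Lipschitz, strongly monotone, positively homogeneous and $p$-monotone maps $A,\tilde A,B:E\to E$ such that:
\begin{enumerate}
\item $(Bu)'+Au=0$ has a nonconstant periodic solution;
\item $(Bu)'+\tilde Au=0$ has a solution with $|u(t)|=e^{\lambda t}$, for some $\lambda>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: a loop for $T_0$.} Fix a smooth $\rho\geq0$ supported in $[0,1]$ with $\int\rho^2=1$. Fix a smooth $\sigma:\R\to[0,4]$, supported in $[-2,2]$, nondecreasing on $(-\infty,1]$, and with $\sigma(s)=s+2$ on $[-1,1]$. For parameters $S\geq1$ and $0<\eta\leq1/2$, to be chosen in this order, define
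\[
\gamma(t)=\big(\rho(t/\eta),\,e^{S\sigma(t/\eta)}\big),\qquad|t|\leq\pi,
\]
and extend $\gamma$ periodically. Put
\begin{equation}\label{eq:alpha}
\begin{aligned}
\alpha_0&=\frac1\eta\int_{-\pi}^\pi\inner{\gamma(t)}{T_0\gamma(t)}\,dt,\\
\alpha(h)&=\frac1\eta\int_{-\pi}^\pi\inner{\gamma(t)-\gamma(t-h)}{T_0\gamma(t)}\,dt.
\end{aligned}
\end{equation}
Only $t\in[0,\eta]$ contributes. We have $\alpha_0=\kappa-1$, and $\alpha(h)\leq\kappa+e^{4S}$ for all $h$. If $0\leq h\leq2\pi-2\eta$ and $x=h/\eta$, then
\[
\alpha(h)=\frac\kappa2\int_\R\big(\rho(s)-\rho(s-x)\big)^2ds-\int_0^1\rho(s)^2\big(1-e^{-S(\sigma(s)-\sigma(s-x))}\big)\,ds.
\]
In the last integral $\sigma(s)-\sigma(s-x)\geq\min\{x,1\}$. So, for these $h$,
\begin{equation}\label{eq:abound}
\alpha(h)\leq C_0\min\{x^2,1\}-\tfrac12\min\{Sx,1\},
\end{equation}
where $C_0\geq1$ does not depend on $S$ or $\eta$.

\emph{Step 2: a sum of rotations.} Let $\nu=1-\eta/S$, $c_j=\nu^j/(8j^2)$ and
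\[
\beta(h)=\sum_{j\geq1}c_j(1-\cos jh+\tan\theta\,\sin jh).
\]
From the power series of the logarithm, $8\beta'(0)=\tan\theta\,\log(S/\eta)$ and
\[
8\big(\beta'(h)-\beta'(0)\big)=\sum_{j\geq1}\frac{\nu^j}{j}\sin jh-\tan\theta\,G(h),\qquad G(h)=\log\frac{|1-\nu e^{ih}|}{1-\nu}\geq0.
\]
The sum equals $-\arg(1-\nu e^{ih})$, so it is at most $\pi/2$. For $h\geq0$ it is also at most $h/(1-\nu)=Sx$.

\emph{Step 3: the choice of parameters.} We show that $r=\beta'(0)-\beta'-\alpha$ satisfies~\eqref{eq:r}. Clearly $r(0)=0$. By~\eqref{eq:abound} and Step~2, for $0\leq h\leq2\pi-2\eta$,
\[
r(h)\geq\tfrac14\min\{Sx,1\}-C_0\min\{x^2,1\}+\tfrac18\tan\theta\,G(h).
\]
Let $x_0=1/(8C_0)$. If $x\leq x_0$, then $C_0x^2\leq\frac18\min\{Sx,1\}$. If $x\geq x_0$, then
\[
|1-\nu e^{ih}|\geq\sin(h/2)\geq\eta x_0/\pi,
\]
and so $G(h)\geq\log(Sx_0/\pi)$. We fix $S$ with $\tan\theta\,\log(Sx_0/\pi)\geq8C_0$. In both cases we obtain
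\[
r(h)\geq\tfrac18\min\{Sh/\eta,1\},\qquad0\leq h\leq2\pi-2\eta.
\]
Hence $r'(0)>0$, $Q>0$ on $(0,2\pi-2\eta]$, and $Q(2\pi-2\eta)\geq1/2$. On the remaining interval, $r\geq-(\kappa+e^{4S}+1)$. We now fix $\eta$ so small that
\[
2\eta(\kappa+e^{4S}+1)<\tfrac12\qquad\text{and}\qquad\beta'(0)>\alpha_0.
\]
Then~\eqref{eq:r} holds.

\emph{Step 4: the operators.} Condition~\eqref{eq:r} is $C^1$-open among functions vanishing at $0$, and $\gamma$ lies in the interior of a cone $C$ as in Lemma~\ref{lem:planar}. We may therefore make the following changes, keeping~\eqref{eq:r} and $\beta'(0)>\alpha_0$. We set $c_j=0$ for all large $j$. In~\eqref{eq:alpha} we replace $\gamma$ by a partial sum of its Fourier series, and $T_0$ by the map $T$ of Lemma~\ref{lem:planar}, item~{\it 2}, with a small $\lambda$. We keep the same notation for the new objects.

Now $r$ is a trigonometric polynomial, and Lemma~\ref{lem:split} gives $r=g_1+g_2'$. Let $N$ exceed the degrees of $\gamma,\beta,g_1,g_2$, and let $L:E\to\R^2$ be the linear map with $L\mathbf e(t)=\gamma(t)$. For $z\in E$ define
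\[
A_0z=\frac1\eta\int_{-\pi}^\pi U_{-t}L^*T(LU_tz)\,dt,\qquad B_0z=(1+i\tan\theta)(0,c_1z_1,\dots,c_Nz_N).
\]
These maps are admissible, by Lemmas~\ref{lem:planar} and~\ref{lem:asplund}. Their profiles are $\alpha_0-\alpha$ and $\sum c_j-\beta$. By Lemma~\ref{lem:grad}, there are strongly admissible maps $A_1$ and $B_1$ with profiles $\beta'(0)-\alpha_0-g_1$ and $1-g_2$. Then $A=A_0+A_1$ and $B=B_0+B_1$ are strongly admissible, and
\[
P_A+P_B'=\beta'(0)-\alpha-g_1-\beta'-g_2'=0.
\]
By~\eqref{eq:profile}, $\mathbf e$ is a periodic solution. This proves item~{\it 1}.

By~\eqref{eq:cyc}, $\tilde A=A-\lambda B$ is still strongly admissible for small $\lambda>0$. By homogeneity, $u(t)=e^{\lambda t}\mathbf e(t)/\sqrt{N+1}$ solves $(Bu)'+\tilde Au=0$. This proves item~{\it 2}.
\end{proof}

\begin{remark}
The periodic orbit also gives a parabolic system with an undamped wave. The maps $b=B^{-1}$ and $a(\xi)=-A^{-1}(-\xi)$ are Lipschitz, strongly monotone and $p$-monotone. For $v(x,t)=B\mathbf e(x-t)$ we have $b(v)=\mathbf e(x-t)=-a(\partial_xv)$. So $v$ is a nonconstant periodic travelling wave of $\partial_tb(v)=\partial_xa(\partial_xv)$.
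\end{remark}

We end by showing that Corollary~\ref{cor:linear} has no analogue for nonlinear $A$.

\begin{corollary}\label{cor:non}
Let $p,q\in\N$. There are Lipschitz maps $\mathcal A,\mathcal B:\ell^2\to\ell^2$ and a point $w_0\in\ran(\mathcal B)$ such that:
\begin{enumerate}
\item $\mathcal B$ is compact, maximal monotone and $p$-monotone;
\item $\mathcal A$ is strongly monotone and $q$-monotone;
\item the problem $w'+\mathcal Au=0$, $w=\mathcal Bu$, $w(0)=w_0$ has no solution on any interval $[0,\tau]$ with $\tau>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{teo:periodic} with the order $\max\{p,q,2\}$, and let $y$ be the solution in its item~{\it 2}. On $\ell^2(E)\cong\ell^2$ define
\[
\mathcal Au=(\tilde Au_j)_{j\geq1},\qquad\mathcal Bu=(2^{-j}Bu_j)_{j\geq1},\qquad w_0=\mathcal B\big((2^{-j}y(0))_{j\geq1}\big).
\]
The Lipschitz and monotonicity properties hold componentwise. The map $\mathcal B$ is compact because of the factors $2^{-j}$, and it is maximal monotone because it is monotone, continuous and everywhere defined.

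Each component of a solution would satisfy $w_j'=-\tilde A(B^{-1}(2^jw_j))$. This equation has a Lipschitz right-hand side, so by uniqueness and homogeneity $u_j(t)=2^{-j}y(2^jt)$ for almost every $t$. Then $|u_j(t)|=2^{-j}e^{\lambda2^jt}$, which is unbounded in $j$ when $t>0$. This contradicts $u\in L^2(0,\tau;\ell^2(E))$.
\end{proof}

\end{document}
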